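\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title[Reversibility and the gradient-push algorithm]{On the role of reversibility in the gradient-push algorithm with smooth nonconvex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The gradient-push algorithm extends decentralized gradient descent to directed graphs. We determine when it is stable for nonnegative, possibly nonconvex local costs with Lipschitz gradients, assuming no bound on the gradients or on their dissimilarity. The network is fixed, strongly connected and has self-loops, and the stepsizes are small and nonincreasing. We prove that the iterates are bounded for all such costs with a coercive sum if and only if the weight matrix is reversible or the cubes of the stepsizes are summable. A single one-way edge destroys reversibility. On every non-reversible network and for every constant stepsize $\alpha$, we construct such costs, with a strongly convex quadratic sum, for which the algorithm diverges exponentially from every initial point. The worst growth exponent on such a network has order exactly $\alpha^3$ as $\alpha\to0$. On the same networks, suitable costs with a convex sum make the algorithm follow any prescribed bounded vector field with three bounded derivatives, on the time scale $\alpha^{-2}$.
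\end{abstract}

\maketitle

\section{Introduction}

Let $n$ agents be placed at the vertices of a directed graph, and let agent $i$ hold a private cost $f_i:\R^d\to\R$. Their common task is
\begin{equation}\label{goal}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
The basic method for this problem is the gradient-push algorithm of Nedi\'c and Olshevsky \cite{NO}, which is built on the push-sum protocol \cite{KDG}. Starting from $x_i(0)\in\R^d$ and $y_i(0)=1$, it computes for $t\ge1$
\begin{equation}\label{GP}
\begin{aligned}
w_i(t)&=\sum_{j=1}^nW_{ij}x_j(t-1), &\qquad y_i(t)&=\sum_{j=1}^nW_{ij}y_j(t-1),\\
z_i(t)&=\frac{w_i(t)}{y_i(t)}, & x_i(t)&=w_i(t)-\alpha(t)\nabla f_i(z_i(t)).
\end{aligned}
\end{equation}
Here $W$ is a column stochastic matrix and $\alpha(t)>0$ is the stepsize.

Many analyses of \eqref{GP} control the gradients by hypothesis. The gradients are assumed bounded in the convex theory of \cite{NO} and in the nonconvex theory of \cite{TT}, and the differences $\nabla f_i-\nabla f$ are assumed bounded in \cite{ALBR}. Choi, Kim and Yun \cite{CKY} asked whether such hypotheses can be dropped, and whether a constant stepsize $\alpha$ then gives an $O(\alpha)$ error. They answered both questions affirmatively when each $f_i$ is $L$-smooth and $f$ is $\beta$-strongly convex, for stepsizes up to order $\beta/L^2$. The range was enlarged to order $1/L$ in \cite{CCK} for local costs that are strongly convex, or convex and quadratic.

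On undirected graphs no convexity is needed. With symmetric weights, decentralized gradient descent is the gradient method for a penalized cost \cite{YLY}. Zeng and Yin \cite{ZY} used this to prove that its iterates are bounded for all smooth coercive local costs, with a constant stepsize of order $1/L$. On directed graphs, methods that also communicate a gradient-tracking variable handle nonconvex costs without a gradient bound \cite{SS}. It is therefore natural to expect the same of \eqref{GP}, and we ask:

\medskip
\noindent\emph{\textbf{Question 1}: For which networks and stepsizes is the sequence \eqref{GP} bounded for all smooth nonnegative local costs with a coercive sum?}

\medskip
\noindent\emph{\textbf{Question 2}: With a constant stepsize $\alpha$, does the sequence slow down and become stationary for $f$ up to an error $O(\alpha)$?}
\medskip

The expectation turns out to be false on every graph that has a one-way edge. Let $\pi$ be the Perron vector of $W$, and call $W$ \emph{reversible} if $W_{ij}\pi_j=W_{ji}\pi_i$ for all $i,j$. For a fixed network and small nonincreasing stepsizes, we prove that the answer to Question 1 is
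\begin{equation}\label{crit}
W\text{ is reversible}\qquad\text{or}\qquad\sum_{t=1}^\infty\alpha(t)^3<\infty .
\end{equation}
Question 2 has a positive answer for all such costs exactly when $W$ is reversible. With the usual out-degree weights, $W$ is reversible if and only if every edge is two-way.

The failure does not require a difficult problem. Given a non-reversible $W$ and any constant stepsize, we construct analytic costs on $\R^3$, each with a single critical point, whose sum is a strongly convex quadratic. For these costs the algorithm diverges exponentially from every initial point, including the minimizer. Their strong convexity constant is of order $\alpha^2L^3$ for small $\alpha L$, so there is no conflict with \cite{CKY}. We show that this order and the order $(\alpha L)^3$ of the growth exponent are both sharp. The same construction makes \eqref{GP} follow a prescribed differential equation along the minimizers of a convex total cost. Table \ref{tab} compares these results with earlier ones.

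Our proofs use two quantities:
\begin{itemize}
\item a \emph{lag}, which compares the disagreement of the agents with the value it would reach if the gradients were frozen;
\item an \emph{energy}, which decreases up to controlled errors and one further term. That term is a signed area swept out by the local gradients, and it vanishes for reversible $W$.
\end{itemize}
In the counterexamples the local gradients rotate as the average moves, so the area term keeps supplying energy.

Several ingredients have precedents. Our energy adapts the penalized cost of \cite{YLY,ZY}. The sufficiency of $\sum\alpha(t)^3<\infty$ is proved in the manner of the estimates for random reshuffling in \cite{MKR,LMQ}. Expansions of the disagreement for symmetric weights appear in \cite{VMD}. Non-conservative updates in federated learning are studied in \cite{CR}, and motion generated by Lie brackets is a standard device in control \cite{DSEJ}. The formula in the proof of Theorem \ref{thm-univ} is borrowed from the construction of universal connections \cite{NR}. Divergence of decentralized gradient descent was shown in \cite{HZZS} for local costs whose gradients are not Lipschitz, which is a different mechanism.

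Section \ref{sec-2} collects facts about the network, and Section \ref{sec-3} states the results. Sections \ref{sec-4} and \ref{sec-5} estimate the lag and the energy, and Section \ref{sec-6} proves the upper bounds. Section \ref{sec-7} computes the drift of the average for a family of costs, and Section \ref{sec-8} derives the negative results from it. The appendix describes the mechanism informally.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Weights & Smooth costs with & Stepsize & Conclusion\\ \hline
\cite{TT} & directed & bounded $\nabla f_i$ & $\sum\alpha(t)^2<\infty$ & stationarity\\ \hline
\cite{CKY} & directed & $f$ SC & $\alpha\lesssim\beta/L^2$ & $O(\alpha)$ error\\ \hline
\cite{ZY} & symmetric & coercive $f_i$ & $\alpha\lesssim1/L$ & bounded\\ \hline
Thm.~\ref{thm-pos} & reversible & $f_i\ge0$ & $\alpha\lesssim1/L$ & $O(\alpha)$ gradient\\ \hline
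Thm.~\ref{thm-pos} & directed & $f_i\ge0$ & $\sum\alpha(t)^3<\infty$ & stationarity\\ \hline
Thm.~\ref{thm-neg} & non-reversible & $f_i\ge0$ & $\sum\alpha(t)^3=\infty$ & can diverge\\ \hline
Thm.~\ref{thm-rate} & non-reversible & $f_i\ge0$, $f$ SC & $\alpha\lesssim\sqrt{\beta/L^3}$ (sharp) & $O(\alpha)$ error\\ \hline
\end{tabular}
\vspace{0.1cm}
\caption{SC means $\beta$-strongly convex. Constants depend on the network, and stationarity also requires $\sum\alpha(t)=\infty$. The row \cite{ZY} concerns decentralized gradient descent. Our full hypotheses are given in Section \ref{sec-3}.}\label{tab}
\end{table}

\section{The network and related basic results}\label{sec-2}

The matrix $W$ is nonnegative and column stochastic, and its graph has an edge from $j$ to $i$ when $W_{ij}>0$. We always assume:
\begin{itemize}
\item (G1) $W_{ii}>0$ for all $i$.
\item (G2) The graph is strongly connected.
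\end{itemize}
There is then a unique positive vector $\pi$ with $W\pi=\pi$ and $\sum_i\pi_i=1$. Put $W^\infty=\pi1_n^\top$ and $W_0=W-W^\infty$, so that $W_0^k=W^k-W^\infty$ for $k\ge1$.

An $n\times n$ matrix acts blockwise on stacked vectors $x=(x_1,\dots,x_n)\in\R^{nd}$. We write $\|\cdot\|$ and $\la\cdot,\cdot\ra$ for the Euclidean norm and inner product, and set $\|x\|_\pi^2=\sum_i\|x_i\|^2/\pi_i$.

\begin{lem}[{\cite[Lemma 1]{XSKK}; see also \cite[Section 2]{CKY}}]
Under (G1) and (G2), there is $\sigma\in(0,1)$ such that $\|W_0x\|_\pi\le\sigma\|x\|_\pi$ for all $x$.
\end{lem}

We have $y(t)-n\pi=W_0^t1_n$ and $y_i(t)\ge W_{ii}y_i(t-1)>0$. Hence there is $C=C(W)$ such that, for $t\ge1$,
\begin{equation}\label{y}
\sum_iy_i(t)=n,\qquad \frac1{y_i(t)}\le C,\qquad \Big|\frac1{y_i(t)}-\frac1{n\pi_i}\Big|+\|W_0y(t)\|\le C\sigma^t .
\end{equation}
Define
\[
Z=\sum_{k\ge1}W_0^k,\qquad N=\operatorname{diag}(n\pi)^{-1}Z,\qquad N_a=\tfrac12(N-N^\top).
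\]
With $\ii=\sqrt{-1}$, we measure the failure of reversibility by the spectral norm $\nu_W=\|N_a\|$ and by
\begin{equation}\label{kappa}
\kappa_W=\max\Big\{\frac1n\sum_{j,k}N_{jk}\operatorname{Re}(\ii c_j\overline{c_k})\ :\ c\in\C^n,\ \sum_jc_j=0,\ \max_j|c_j|\le1\Big\}.
\end{equation}

\begin{lem}\label{lem-rev}
If $W$ is reversible, then $N_a=0$. Otherwise $0<\kappa_W\le\nu_W$, and $\kappa_W=\nu_W$ when $W$ is circulant.
\end{lem}
\begin{proof}
Reversibility means that $W$ is self-adjoint for the inner product of $\|\cdot\|_\pi$. The matrix $W^\infty$ is always self-adjoint, and $I+Z=(I-W_0)^{-1}$. So $W$ is reversible if and only if $Z$ is self-adjoint, that is, if and only if $N$ is symmetric.

For $c=p+\ii p'$ with $p,p'\in\R^n$, the expression in \eqref{kappa} equals $\frac2np^\top N_ap'$. This is at most $\nu_W\|c\|^2/n\le\nu_W$. If $N_a\ne0$, choose $p,p'$ with $p^\top N_ap'>0$. From $Z\pi=0$ and $1_n^\top Z=0$ we get $N_a\pi=0$. We may therefore subtract multiples of $\pi$ so that $p$ and $p'$ have zero sum, and rescaling gives $\kappa_W>0$.

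If $W$ is circulant, so is $N_a$. Then some nonconstant Fourier vector $c$ satisfies $N_ac=\ii\nu_Wc$, and it gives the value $\nu_W$ in \eqref{kappa}.
\end{proof}

\begin{rem}\label{rem-ring}
If $W_{ij}>0=W_{ji}$ for some pair, then $W$ is not reversible. Conversely, suppose that all edges are two-way and that $W_{ij}=1/d_j$ on edges, where $d_j$ is the out-degree. Then $\pi_j$ is proportional to $d_j$, and $W$ is reversible. For the directed ring with $n\ge3$ vertices and these weights, $N$ has the eigenvalues $0$ and $\ii\cot(k\pi/n)$, $1\le k<n$. In that case $\kappa_W=\nu_W$ is of order $n$.
\end{rem}

\section{Main results}\label{sec-3}

We use the following assumptions on the costs and the stepsizes.
\begin{itemize}
\item (F1) Each $\nabla f_i$ is Lipschitz continuous with constant $L$.
\item (F2) Each $f_i$ is nonnegative.
\item (A) $\alpha(1)\ge\alpha(2)\ge\dots>0$. We write $\alpha_\infty=\lim_{t\to\infty}\alpha(t)$.
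\end{itemize}
Adding constants to the costs does not change \eqref{GP}, so (F2) covers all costs that are bounded below. A function is \emph{coercive} if it tends to $\infty$ as $\|x\|\to\infty$. We set $\bar w(t)=\frac1n\sum_iw_i(t)$.

In Theorems \ref{thm-main}--\ref{thm-rate}, the positive constants $\alpha_0$, $c_1$ and $C$ depend only on $W$, while $c_0>0$ is an absolute constant.

\begin{thm}\label{thm-main}
Let $L>0$, and assume (A) and $L\alpha(1)\le\alpha_0$. The following are equivalent.
\begin{enumerate}[(a)]
\item In every dimension, for all costs satisfying (F1) and (F2) with $f$ coercive, and for all initial data, the sequence $z(t)$ is bounded.
\item $W$ is reversible or $\sum_t\alpha(t)^3<\infty$.
\end{enumerate}
\end{thm}

The next two theorems give the two implications in stronger forms. Put
\[
\Gamma=\sum_{i=1}^n\big(f_i(z_i(1))+L\|z_i(1)-\bar w(1)\|^2\big),
\]
which does not depend on the stepsizes.

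\begin{thm}\label{thm-pos}
Assume (F1), (F2), (A), $L\alpha(1)\le\alpha_0$ and \eqref{crit}. Then $f(\bar w(t))$ and all $z_i(t)-\bar w(t)$ are bounded. If $\sum_t\alpha(t)=\infty$, then
\begin{equation}\label{stat}
\limsup_{t\to\infty}\Big(\|\nabla f(\bar w(t))\|+L\max_i\|z_i(t)-\bar w(t)\|\Big)\le C\alpha_\infty\sqrt{L^3\Gamma}.
\end{equation}
If $W$ is reversible, then also $\sum_t\|z(t+1)-z(t)\|^2<\infty$.
\end{thm}

\begin{thm}\label{thm-neg}
Suppose that $W$ is not reversible, and let $L>0$.
\begin{enumerate}[(i)]
\item For every constant stepsize $\alpha>0$, there are real-analytic coercive costs on $\R^3$ satisfying (F1) and (F2) with the following properties. Each $f_i$ has exactly one critical point, and $f$ is a strongly convex quadratic. For all initial data, $f(\bar w(t))$ and $\|\nabla f(\bar w(t))\|$ tend to infinity exponentially fast. If $L\alpha\le\alpha_0$, then $f$ is $c_0\kappa_W^2\alpha^2L^3$-strongly convex.
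\item Assume (A) and $\sum_t\alpha(t)^3=\infty$. There are coercive $C^\infty$ costs on $\R^3$ satisfying (F1) and (F2) such that $0$ minimizes $f$, and $f(\bar w(t))\to\infty$ when all $x_i(0)=0$. If $\alpha(t)=\alpha(1)t^{-p}$ with $0<p<1/3$, then also $\|\nabla f(\bar w(t))\|\to\infty$.
\end{enumerate}
\end{thm}

The costs in this theorem depend on the stepsizes. Remark \ref{rem-single} gives one family of costs that works for all small constant stepsizes, with an initial point depending on the stepsize.

The examples in (i) are extremal in two respects. For a constant stepsize, let $\Lambda(\alpha)$ be the supremum of
\[
\limsup_{t\to\infty}\frac1t\log\big(1+f(\bar w(t))\big)
\]
over all dimensions, all costs satisfying (F1) and (F2), and all initial data.

\begin{thm}\label{thm-rate}
Suppose that $W$ is not reversible and that $\alpha(t)\equiv\alpha\le\alpha_0/L$.
\begin{enumerate}[(i)]
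\item We have $c_0\kappa_W^2(\alpha L)^3\le\Lambda(\alpha)\le2\nu_W^2(\alpha L)^3$.
\item Assume (F1) and (F2), and let $f$ be $\beta$-strongly convex with minimizer $x_*$. If $\alpha\le c_1\sqrt{\beta/L^3}$, then
\[
\limsup_{t\to\infty}\max_i\|z_i(t)-x_*\|\le\frac{C\alpha}{\beta}\sqrt{L^3f(x_*)}.
\]
\end{enumerate}
\end{thm}

For circulant networks the bounds in (i) agree up to an absolute factor. On the ring of Remark \ref{rem-ring}, for example, the exponent has order $n^2(\alpha L)^3$ for small $\alpha$. By Theorem \ref{thm-neg}(i), the order $\sqrt{\beta/L^3}$ in (ii) cannot be improved as $\beta/L\to0$. On a reversible network, in contrast, every $\alpha\le\alpha_0/L$ gives bounded iterates, however small $\beta$ is.

Our last result shows that non-reversibility permits essentially arbitrary motion along the minimizers of a convex total cost.

\begin{thm}\label{thm-univ}
Suppose that $W$ is not reversible. Let $X:\R^m\to\R^m$ be a $C^3$ vector field that is bounded together with its derivatives up to order three. There are costs on $\R^m\times\R^{4m}$ satisfying (F1) for some $L$ and (F2), with $f(s,v)=1+\frac12\|v\|^2$, such that the following holds for every sufficiently small constant stepsize $\alpha$.

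Write $\bar w=(\bar s,\bar v)$. For all initial data and all large $t$,
\[
\max_i\|z_i(t)-(\bar s(t),0)\|\le C\alpha,\qquad \|\bar s(t+1)-\bar s(t)-\alpha^2X(\bar s(t))\|\le C\alpha^3,
\]
where $C=C(W,X)$. If all agents start at $(s_0,0)$ and $\xi$ solves $\dot\xi=X(\xi)$ with $\xi(0)=s_0$, then for every $T>0$,
\[
\max_{1\le t\le T/\alpha^2}\ \max_i\|z_i(t)-(\xi(\alpha^2t),0)\|\le C(W,X,T)\,\alpha .
\]
\end{thm}

\section{Weighted consensus and the lag}\label{sec-4}

The iteration is unchanged if the costs are divided by $L$ and the stepsizes are multiplied by $L$. In Sections \ref{sec-4}--\ref{sec-6} we therefore take $L=1$, and we assume (F1), (F2), (A) and $\alpha(1)\le\alpha_0\le1$. The letter $C$ denotes constants that depend only on $W$, and $\alpha_0$ will be decreased finitely many times.

We often omit the argument $t$ and mark values at time $t+1$ by a superscript $+$. Set
\[
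g_i=\nabla f_i(z_i),\qquad \bar g=\frac1n\sum_ig_i,\qquad E_i=w_i-y_i\bar w,\qquad e_i=z_i-\bar w=\frac{E_i}{y_i}.
\]
Both $E$ and $g-y\otimes\bar g$ have zero sum over the agents, and $W=W_0$ on such vectors. Thus \eqref{GP} gives
\begin{equation}\label{rec}
\bar w^+=\bar w-\alpha\bar g,\qquad E^+=W_0(E-\alpha g+\alpha\,y\otimes\bar g).
\end{equation}
If $g$ and $\alpha$ were frozen, $E$ would converge to $-\alpha Zg$. We define the consensus error and the lag by
\[
B_t=\|E(t)\|_\pi,\qquad D_t=\|E(t)+\alpha(t)Zg(t)\|_\pi .
\]
By \eqref{y}, $B$ and $\|e\|$ are comparable. We also put
\[
q=\frac{1+\sigma}2,\qquad q_1=\frac{1+q}2,\qquad \omega_t=\alpha(t)-\alpha(t+1)+\alpha(t)\sigma^t .
\]
Then $0\le\omega_t\le2\alpha(t)$ and $\sum_t\omega_t\le C\alpha(1)$.

\begin{lem}\label{lem-lag}
For all $t\ge1$,
\begin{align}
B^+&\le\sigma B+C\alpha\|g\|,\label{B}\\
\|e+\alpha Ng\|&\le C(D+\omega\|g\|),\label{e}\\
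\|g^+-g\|\le\|z^+-z\|&\le\sqrt n\,\alpha\|\bar g\|+C(D+\omega\|g\|),\label{dz}\\
D^+&\le qD+C(\alpha^2\|\bar g\|+\omega\|g\|).\label{D}
\end{align}
\end{lem}
\begin{proof}
Estimate \eqref{B} is immediate from \eqref{rec}. Let $Y=\operatorname{diag}(y)$ and $P=E+\alpha Zg$. Then
\[
e+\alpha Ng=Y^{-1}P-\alpha\big(Y^{-1}-\operatorname{diag}(n\pi)^{-1}\big)Zg,
\]
and \eqref{e} follows from \eqref{y}.

Since $Z=W_0+W_0Z$, we can rewrite \eqref{rec} as
\begin{equation}\label{P}
E^++\alpha Zg=W_0P+r,\qquad r=\alpha(W_0y)\otimes\bar g,\qquad\|r\|\le C\omega\|g\|.
\end{equation}
Hence $E^+-E=(W_0-I)P+r$. Using \eqref{y} and $\|E\|\le C(D+\alpha\|g\|)$, we obtain
\[
\|e^+-e\|\le C\|E^+-E\|+C\sigma^t\|E\|\le C(D+\omega\|g\|).
\]
This proves \eqref{dz}, because $z^+-z=-\alpha1_n\otimes\bar g+e^+-e$.

Finally, \eqref{P} gives
\[
P^+=W_0P+r+\alpha^+Z(g^+-g)-(\alpha-\alpha^+)Zg .
\]
By \eqref{dz}, it follows that $D^+\le(\sigma+C\alpha)D+C(\alpha^2\|\bar g\|+\omega\|g\|)$. This implies \eqref{D} when $\alpha_0$ is small.
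\end{proof}

The inequality $(qu+u')^2\le qu^2+u'^2/(1-q)$ turns \eqref{D} into
\begin{equation}\label{D2}
(D^+)^2\le qD^2+C(\alpha^4\|\bar g\|^2+\omega^2\|g\|^2).
\end{equation}

\section{Estimates on the energy and the total cost}\label{sec-5}

Put $F=\sum_if_i(z_i)$. By (F1) and (F2), we have $0\le f_i(x-\nabla f_i(x))\le f_i(x)-\frac12\|\nabla f_i(x)\|^2$ for every $x$. Consequently,
\begin{equation}\label{self}
\|g\|^2\le2F,\qquad nf(\bar w)\le F+\|g\|\|e\|+\tfrac12\|e\|^2\le2F+\|e\|^2 .
\end{equation}
Define the energy by
\[
\Phi=F-\la g,e\ra-\frac\alpha2\la g,Ng\ra .
\]
From \eqref{e} we get
\begin{equation}\label{PhiF}
\|e\|\le C(D+\alpha\|g\|),\qquad|\Phi-F|\le C(D\|g\|+\alpha\|g\|^2).
\end{equation}
The next estimate isolates the effect of non-reversibility.

\begin{prop}\label{prop-energy}
For all $t\ge1$,
\[
\Phi^+-\Phi\le-n\alpha\|\bar g\|^2+\alpha\la g^+-g,N_ag\ra+C\big(D^2+\alpha^2\|\bar g\|^2+\omega\|g\|^2\big).
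\]
\end{prop}
\begin{proof}
Write $\Delta g=g^+-g$ and $\Delta z=z^+-z$. Smoothness at $z^+$ gives $F^+-F\le\la g^+,\Delta z\ra+\frac12\|\Delta z\|^2$. Substituting $\Delta z=-\alpha1_n\otimes\bar g+e^+-e$, we find
\begin{align*}
&(F^+-\la g^+,e^+\ra)-(F-\la g,e\ra)\\
&\qquad\le-n\alpha\|\bar g\|^2-\alpha\la\Delta g,1_n\otimes\bar g\ra-\la\Delta g,e\ra+\tfrac12\|\Delta z\|^2 .
\end{align*}
The symmetric part of $N$ is $N-N_a$, so
\begin{align*}
\frac\alpha2\la g,Ng\ra-\frac{\alpha^+}2\la g^+,Ng^+\ra
&=-\alpha\la\Delta g,Ng\ra+\alpha\la\Delta g,N_ag\ra\\
&\quad-\frac\alpha2\la\Delta g,N\Delta g\ra+\frac{\alpha-\alpha^+}2\la g^+,Ng^+\ra .
\end{align*}
Adding the two relations yields
\begin{align*}
\Phi^+-\Phi&\le-n\alpha\|\bar g\|^2+\alpha\la\Delta g,N_ag\ra-\la\Delta g,e+\alpha Ng\ra\\
&\quad+C\big(\|\Delta z\|^2+\alpha^2\|\bar g\|^2+\omega\|g\|^2\big).
\end{align*}
It remains to apply \eqref{e} and \eqref{dz}.
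\end{proof}

We also need a coarser estimate in terms of $f(\bar w)$.

\begin{prop}\label{prop-cube}
There is $K=K(W)>0$ such that, for all $t\ge1$,
\[
f(\bar w^+)+K\alpha^+(B^+)^2\le(1+C\alpha^3)f(\bar w)-\frac\alpha2\|\nabla f(\bar w)\|^2+q_1K\alpha B^2 .
\]
\end{prop}
\begin{proof}
Since $\alpha\le1$, smoothness and \eqref{rec} give
\[
f(\bar w^+)\le f(\bar w)-\frac\alpha2\|\nabla f(\bar w)\|^2+\frac\alpha2\|\bar g-\nabla f(\bar w)\|^2 .
\]
The last term is at most $C_1\alpha B^2$ for some $C_1=C_1(W)$. Moreover, $\|g\|\le\sqrt{2nf(\bar w)}+CB$. For small $\alpha_0$, estimate \eqref{B} therefore gives $B^+\le qB+C\alpha\sqrt{f(\bar w)}$, and so
\begin{equation}\label{B2}
(B^+)^2\le qB^2+C\alpha^2f(\bar w).
\end{equation}
The claim follows with $K=C_1/(q_1-q)$, because $\alpha^+\le\alpha$.
\end{proof}

\section{Uniform boundedness and growth bounds}\label{sec-6}

\begin{proof}[Proof of Theorem \ref{thm-pos}]
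\emph{Reversible networks.} Here $N_a=0$. Let $U=\Phi+K'D^2$, and choose first $K'=K'(W)$ large and then $\alpha_0$ small. By \eqref{self} and \eqref{PhiF},
\[
U\ge\tfrac12F+D^2\ge\tfrac14\|g\|^2,\qquad U_1\le C\Gamma .
\]
By Proposition \ref{prop-energy} and \eqref{D2},
\[
U^+\le(1+C\omega)U-\frac\alpha2\|\bar g\|^2-D^2 .
\]
As $\sum_t\omega_t\le C$, it follows that
\[
\sup_tU_t\le C\Gamma,\qquad\sum_t\big(\alpha\|\bar g\|^2+D^2\big)<\infty .
\]
Now \eqref{PhiF} and \eqref{self} show that $e$ and $f(\bar w)$ are bounded, and that $\limsup_t\|e\|\le C\alpha_\infty\sqrt\Gamma$. Estimate \eqref{dz} gives $\sum_t\|z^+-z\|^2<\infty$.

\emph{Cube-summable stepsizes.} By Proposition \ref{prop-cube}, the quantity $f(\bar w)+K\alpha B^2$ is bounded and
\[
\sum_t\alpha\big(\|\nabla f(\bar w)\|^2+B^2\big)<\infty .
\]
Hence $\sum_t\alpha\|\bar g\|^2<\infty$ again. Since $\alpha_\infty=0$, estimate \eqref{B2} gives $e\to0$.

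\emph{Proof of \eqref{stat}.} Put $G_t=\|\nabla f(\bar w(t))\|$, so that $|G_t-\|\bar g(t)\||\le\|e(t)\|$. If $\alpha_\infty>0$, then $\bar g\to0$, and \eqref{stat} follows.

Suppose that $\alpha_\infty=0$. Then $e\to0$, and $\liminf_tG_t=0$ because $\sum_t\alpha=\infty$. Assume that $G_t>2\delta>0$ for arbitrarily large $t$. For such a $t$, let $t'>t$ be the first time with $G_{t'}<\delta$. If $t$ is large, then $\|\bar g\|\ge\delta/2$ on $[t,t')$. Since $|G^+-G|\le\alpha\|\bar g\|$, we get
\[
\sum_{t\le\tau<t'}\alpha(\tau)\|\bar g(\tau)\|^2\ge\delta^2/2 .
\]
This contradicts the convergence of the series. Thus $G_t\to0$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm-rate}]
(i) Now $\omega_t=\alpha\sigma^t$. Let $U=\Phi+\alpha^{-2}D^2$. By \eqref{self} and \eqref{PhiF},
\[
U\ge(1-C\alpha)F+\frac{D^2}{2\alpha^2}.
\]
For small $\alpha_0$ this gives $\|g\|^2\le3U$ and $f(\bar w)\le CU$. By \eqref{dz} and Young's inequality,
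\begin{align*}
\alpha\la g^+-g,N_ag\ra&\le\nu_W\sqrt n\,\alpha^2\|\bar g\|\|g\|+C\alpha D\|g\|+C\sigma^t\|g\|^2\\
&\le\frac{n\alpha}2\|\bar g\|^2+\frac{1-q}{2\alpha^2}D^2+\Big(\frac{\nu_W^2\alpha^3}2+C\alpha^4+C\sigma^t\Big)\|g\|^2 .
\end{align*}
Insert this into Proposition \ref{prop-energy} and add $\alpha^{-2}$ times \eqref{D2}. For small $\alpha_0$, the coefficients of $\|\bar g\|^2$ and $D^2$ in the resulting bound for $U^+-U$ are negative. Since $\nu_W>0$, after decreasing $\alpha_0$ once more we have
\[
U^+\le U+\Big(\frac{\nu_W^2\alpha^3}2+C\alpha^4+C\sigma^t\Big)\|g\|^2\le(1+2\nu_W^2\alpha^3+C\sigma^t)U .
\]
Therefore $\Lambda(\alpha)\le2\nu_W^2\alpha^3$.

(ii) Let $f_*=f(x_*)$ and $U=f(\bar w)-f_*+K\alpha B^2$. We have $\|\nabla f\|^2\ge2\beta(f-f_*)$ and $\beta\le1$. Choose $c_1$ so small that $C\alpha^2\le\beta/2$ and $\alpha\beta/2\le1-q_1$, where $C$ is the constant of Proposition \ref{prop-cube}. That proposition then gives
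\[
U^+\le(1-\alpha\beta/2)U+C\alpha^3f_* .
\]
Thus $\limsup_tU\le2C\alpha^2f_*/\beta\le f_*$. By strong convexity and \eqref{B2},
\[
\limsup_t\|\bar w-x_*\|^2\le C\alpha^2f_*/\beta^2,\qquad\limsup_tB^2\le C\alpha^2f_* .
\]
These two bounds prove (ii).
\end{proof}

\section{Estimates on the drift of the average}\label{sec-7}

From now on $W$ is not reversible. We write $\kappa=\kappa_W>0$ and fix a maximizer $c$ in \eqref{kappa}.

The variable is $x=(s,v)\in\R^m\times\C^{m'}$, where $\C^{m'}$ carries the real inner product $\la u,u'\ra=\operatorname{Re}\sum_lu_l\overline{u_l'}$. Let $\chi(u)=u/(1+\|u\|^2)$. Given $C^3$ maps $\ell:\R^m\to[1,\infty)$ and $b:\R^m\to\C^{m'}$ with $\|b\|\equiv1$, we define
\begin{equation}\label{family}
f_j=\frac12\|v\|^2+\psi_j,\qquad\psi_j(s,v)=\ell(s)^2\Big(1-\big\la c_jb(s),\chi(v/\ell(s))\big\ra\Big).
\end{equation}
Since $\|\chi\|\le1/2$ and $\sum_jc_j=0$, we have
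\begin{equation}\label{total}
f_j\ge\frac12\big(\ell(s)^2+\|v\|^2\big),\qquad f=\ell(s)^2+\frac12\|v\|^2 .
\end{equation}
Because $\|b\|$ is constant, there is a real vector field $A$ on $\R^m$ with
\[
\sum_l(\partial_rb_l)\overline{b_l}=\ii A_r,\qquad1\le r\le m .
\]
The total cost does not depend on $b$. The next proposition shows that $b$ nevertheless moves the average, through $A$. We write $\bar w=(\bar s,\bar v)$, $\ell_t=\ell(\bar s(t))$ and $a=\alpha(1)$.

\begin{prop}\label{prop-drift}
For every $M>0$ there are $a_1\in(0,1)$ and $C$, depending only on $W$ and $M$, with the following property. Suppose that $\|\nabla\ell\|\le a_1$ and that
\begin{equation}\label{symbol}
\|\nabla^k\psi_j(s,v)\|\le M\ell(s)^{2-k}\qquad(k=1,2,3)
\end{equation}
for all $j,s,v$. Assume (A), $a\le a_1$ and $\sum_t\alpha(t)=\infty$.

Then, for all initial data, there are $t_0\ge1$ and numbers $\gamma_t\ge0$ with $\sum_{t\ge t_0}\gamma_t\le Ca$ such that, for $t\ge t_0$,
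\begin{equation}\label{tube}
\|\bar v\|+\|e\|\le Ca\ell_t
\end{equation}
and
\begin{equation}\label{drift}
\big\|\bar s^+-\bar s+\alpha\nabla(\ell^2)(\bar s)-\alpha^2\kappa\ell_t^2A(\bar s)\big\|\le C\alpha\ell_t\big(\alpha\|\nabla\ell(\bar s)\|+a\alpha+\gamma_t\big).
\end{equation}
If all agents start at the same point $(s_0,0)$, one can take $t_0=1$.
\end{prop}
\begin{proof}
The costs are $(M+1)$-smooth. So Lemma \ref{lem-lag} holds with constants that also depend on $M$, the first inequality in \eqref{dz} acquiring the factor $M+1$. We decrease $a_1$ as needed.

\emph{Step 1: proof of \eqref{tube}.} Put $h=\ell_t+\|\bar v\|\ge1$. Then $\|g\|\le C(h+B)$. By \eqref{B} and \eqref{rec}, there is a constant $C_1$ with
\[
B^+\le\sigma B+C_1a(h+B),\qquad|h^+-h|\le C_1a(h+B).
\]
With $K_1=2C_1/(1-q)$ and $a_1$ small, these inequalities give
\[
B^+-K_1ah^+\le q(B-K_1ah).
\]
Hence $B\le2K_1ah$ for all large $t$, and for all $t\ge1$ if $B_1=0$.

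For these $t$ we use $\nabla_vf=v$ and $\|\bar g-\nabla f(\bar w)\|\le CB$ to find a constant $C_2$ with
\[
\|\bar v^+\|\le(1-\alpha)\|\bar v\|+C_2a\alpha h,\qquad|\ell_{t+1}-\ell_t|\le C_2a_1\alpha h .
\]
Let $K_2=4C_2$ and require $K_2a_1\le1$. Then
\[
\|\bar v^+\|-K_2a\ell_{t+1}\le(1-\alpha/2)\big(\|\bar v\|-K_2a\ell_t\big).
\]
Since $\sum_t\alpha=\infty$ and $\ell\ge1$, we get $\|\bar v\|\le2K_2a\ell_t$ from some time $t_0$ on. If all agents start at $(s_0,0)$, then $B_1=0$ and $\bar v(1)=0$, so $t_0=1$ works. This proves \eqref{tube}. For $t\ge t_0$ it also gives
\[
\|g\|\le C\ell_t,\qquad|\ell_{t+1}/\ell_t-1|\le Ca .
\]

\emph{Step 2: the lag.} Let $\rho_t=D_t/\ell_t$. Then $\rho_{t_0}\le Ca$, and \eqref{D} gives $\rho^+\le q_1\rho+C_3(\alpha^2+\omega)$ for some constant $C_3$. With $K_3=C_3/(1-q_1)$, it follows that
\[
\rho^+-K_3(\alpha^+)^2\le q_1(\rho-K_3\alpha^2)+C\omega .
\]
Therefore the numbers
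\[
\gamma_t=\max\{\rho_t-K_3\alpha(t)^2,\,0\}+\omega_t
\]
satisfy $\sum_{t\ge t_0}\gamma_t\le Ca$. By \eqref{e}, we have $\|e+\alpha Ng\|\le C(\alpha^2+\gamma_t)\ell_t$, and hence $\|e\|\le C(\alpha+\gamma_t)\ell_t$. As $\|g_k-\nabla f_k(\bar w)\|\le C\|e\|$, we conclude that
\begin{equation}\label{eexp}
\Big\|e_j+\alpha\sum_kN_{jk}\nabla f_k(\bar w)\Big\|\le C(\alpha^2+\gamma_t)\ell_t .
\end{equation}

\emph{Step 3: expansion of the average.} On the segment from $\bar w$ to $z_j$ we have $\ell\ge\ell_t/2$. Taylor's formula and \eqref{symbol} give
\[
\|g_j-\nabla f_j(\bar w)-\nabla^2f_j(\bar w)e_j\|\le C\|e\|^2/\ell_t\le C(\alpha^2+\gamma_t)\ell_t .
\]
Together with \eqref{rec} and \eqref{eexp}, this yields
\begin{equation}\label{expand}
\|\bar w^+-\bar w+\alpha\nabla f(\bar w)-\alpha^2R(\bar w)\|\le C\alpha(\alpha^2+\gamma_t)\ell_t,
\end{equation}
where
\[
R=\frac1n\sum_{j,k}N_{jk}\,\nabla^2f_j\,\nabla f_k .
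\]
By \eqref{symbol}, the derivative of $R$ is bounded by $C$ on the set $\{\|v\|\le\ell(s)\}$. Thus \eqref{tube} gives $\|R(\bar w)-R(\bar s,0)\|\le Ca\ell_t$.

It remains to compute the $s$-component of $R(s,0)$. At $v=0$ we have $f_j=\ell^2$ and $\nabla_vf_j=-c_j\ell b$. Also $\|\nabla^2(\ell^2)\|\le M$ by \eqref{symbol}. The $s_r$-component of $\nabla^2f_j\nabla f_k$ is therefore
\[
\la\partial_r\nabla(\ell^2),\nabla(\ell^2)\ra+\la c_j\partial_r(\ell b),c_k\ell b\ra=\ell^2A_r\operatorname{Re}(\ii c_j\overline{c_k})+O(\ell\|\nabla\ell\|).
\]
By the choice of $c$, the $s$-component of $R(s,0)$ equals $\kappa\ell^2A+O(\ell\|\nabla\ell\|)$. Inserting this into \eqref{expand} proves \eqref{drift}.
\end{proof}

\section{Divergence estimates}\label{sec-8}

We first take $m=m'=1$, so that the space is $\R^3$. Let $\varepsilon:\R\to\R$ be smooth, odd and nonnegative on $[0,\infty)$, with $|\varepsilon|,|\varepsilon'|,|\varepsilon''|\le1$. We parametrize the $s$-axis by a phase $\varphi\in\R$, setting
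\begin{equation}\label{helix}
\ell=\exp\int_0^\varphi\varepsilon,\qquad s=\int_0^\varphi\ell,\qquad b=e^{\ii\varphi}.
\end{equation}
Since $\ell\ge1$, the map $\varphi\mapsto s$ is a diffeomorphism of $\R$. As functions of $s$, these quantities satisfy
\[
\ell'=\varepsilon(\varphi),\qquad A=\varphi'=1/\ell .
\]

\begin{lem}\label{lem-symbol}
The costs given by \eqref{family} and \eqref{helix} satisfy \eqref{symbol} with an absolute constant $M$.
\end{lem}
\begin{proof}
Put $u=e^{-\ii\varphi}v/\ell$ and $Q_j(u)=1-\la c_j,\chi(u)\ra$, so that $\psi_j=\ell^2Q_j(u)$. For a function $H(\varphi,u)$ and an integer $p$, the chain rule gives
\begin{align*}
\partial_s(\ell^pH)&=\ell^{p-1}\big(p\varepsilon H+\partial_\varphi H-\la(\varepsilon+\ii)u,\nabla_uH\ra\big),\\
\nabla_v(\ell^pH)&=\ell^{p-1}e^{\ii\varphi}\nabla_uH .
\end{align*}
Hence a derivative of $\psi_j$ of order $k\le3$ is $\ell^{2-k}$ times a finite sum of terms of the following form: a fixed polynomial in $\cos\varphi,\sin\varphi,\varepsilon,\varepsilon',\varepsilon''$, times a derivative of $Q_j$ of some order $r\le3$, times a monomial in $u$ of degree at most $r$. All these terms are bounded, because $(1+|u|)^r\|\nabla^r\chi(u)\|$ is bounded.
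\end{proof}

These costs are $M_0$-smooth with the absolute constant $M_0=M+1$. Below we construct them for stepsizes with $\alpha(1)\le a_2$, where $a_2=a_2(W)\le a_1$ is small. This suffices. Indeed, given $L$ and arbitrary stepsizes, put
\begin{equation}\label{scale}
\lambda=\min\{L/M_0,\ a_2/\alpha(1)\},
\end{equation}
and construct the $f_j$ for the stepsizes $\lambda\alpha(t)$. The costs $\lambda f_j$ are then $L$-smooth, and with the stepsizes $\alpha(t)$ they produce the same iterates. We require $\alpha_0\le M_0a_2$, so that $\lambda=L/M_0$ whenever $L\alpha(1)\le\alpha_0$.

\begin{proof}[Proof of Theorem \ref{thm-neg}(i) and of the lower bound in Theorem \ref{thm-rate}]
Let $\alpha\le a_2$ and $\eta=\kappa\alpha/4$, and take $\varepsilon(\varphi)=\eta\tanh(\eta\varphi)$. For small $a_2$ we have $\eta\le\min\{a_1,1/2\}$, so Proposition \ref{prop-drift} applies. From \eqref{helix},
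\[
\ell=\sqrt{1+\eta^2s^2},\qquad\varphi=\eta^{-1}\operatorname{arsinh}(\eta s),\qquad f=1+\eta^2s^2+\tfrac12|v|^2 .
\]
The costs are real-analytic, and they are nonnegative and coercive by \eqref{total}. The total cost is $2\eta^2$-strongly convex.

Take arbitrary initial data. We have $|\ell'|\le\eta$, and hence $|(\ell^2)'|\le\kappa\alpha\ell/2$. Since $\gamma_t\to0$, estimate \eqref{drift} shows that for all large $t$,
\[
\bar s^+-\bar s\ge\Big(\frac\kappa2-C\alpha\Big)\alpha^2\ell_t\ge\frac{\kappa\alpha^2}4\max\{1,\eta\bar s\}.
\]
Thus $\bar s\to+\infty$, and eventually $\bar s^+\ge(1+\kappa^2\alpha^3/16)\bar s$. So $f(\bar w)\ge\eta^2\bar s^2$ and $\|\nabla f(\bar w)\|\ge2\eta^2\bar s$ grow exponentially. For small $a_2$, the exponent of $f(\bar w)$ is at least
\[
2\log(1+\kappa^2\alpha^3/16)\ge\kappa^2\alpha^3/16 .
\]
After the rescaling \eqref{scale}, the claims on the exponent and on strong convexity hold with $c_0=1/(16M_0^3)$.

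It remains to count critical points. In the global coordinates $(s,u)$, the cost $f_j$ is the product of the positive functions $1+\eta^2s^2$ and $Q_j(u)+\frac12|u|^2$. A point is therefore critical if and only if $s=0$ and
\[
\Big(1+\frac{2\la c_j,u\ra}{(1+|u|^2)^2}\Big)u=\frac{c_j}{1+|u|^2}.
\]
The bracket is positive. So $u=0$ if $c_j=0$. Otherwise $u=rc_j/|c_j|$, where $r>0$ solves $r=|c_j|(1-r^2)/(1+r^2)^2$. The right side decreases from $|c_j|$ to $0$ on $[0,1]$ and is negative afterwards, so there is exactly one solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-neg}(ii)]
Let $a=\alpha(1)\le a_2$. We choose the slope $\varepsilon$ at each phase according to the stepsize in use when the average arrives there. Put
\[
T_t=\frac\kappa2\sum_{\tau<t}\alpha(\tau)^2,\qquad\hat\alpha(r)=\alpha(t)\quad\text{for }T_t\le r<T_{t+1}.
\]
Then $T_t\to\infty$, the function $\hat\alpha$ is nonincreasing on $[0,\infty)$, and
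\[
\int_0^\infty\hat\alpha=\frac\kappa2\sum_t\alpha(t)^3=\infty .
\]
Fix a smooth probability density $\zeta$ supported in $(0,1)$. Fix also a smooth function $\zeta_0:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. Let $\varepsilon$ be the odd function with
\[
\varepsilon(\varphi)=\frac\kappa8\,\zeta_0(\varphi)\int_0^1\hat\alpha(\varphi+1+r)\zeta(r)\,dr\qquad(\varphi\ge0).
\]
It is smooth, and $|\varepsilon|,|\varepsilon'|,|\varepsilon''|\le Ca\le a_1$ for small $a_2$. Moreover,
\begin{equation}\label{eps}
|\varepsilon(\varphi)|\le\frac\kappa8\hat\alpha(|\varphi|+1)\quad(\varphi\in\R),\qquad\varepsilon(\varphi)\ge\frac\kappa8\hat\alpha(\varphi+2)\quad(\varphi\ge1).
\end{equation}
Hence $\ell\to\infty$ as $|s|\to\infty$. By \eqref{total}, the costs are coercive and $0$ minimizes $f$.

Start all agents at $0$, so that $t_0=1$, and let $\varphi_t=\varphi(\bar s(t))$. We claim that
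\begin{equation}\label{claim}
\varphi_t\ge T_t-1\qquad\text{for all }t\ge1 .
\end{equation}
This holds at $t=1$. At any time $\tau$ at which it holds, \eqref{eps} gives $|\varepsilon(\varphi_\tau)|\le\kappa\alpha(\tau)/8$. Then \eqref{drift} yields
\[
\frac{\bar s^+-\bar s}{\ell_\tau}\ge\frac{3\kappa}4\alpha^2-C\alpha(a\alpha+\gamma_\tau),\qquad\frac{|\bar s^+-\bar s|}{\ell_\tau}\le C\alpha(\alpha+\gamma_\tau).
\]
Between $\bar s$ and $\bar s^+$ we have $\varphi'=1/\ell=(1+O(a))/\ell_\tau$. For small $a_2$ it follows that
\begin{equation}\label{phase}
\varphi_{\tau+1}-\varphi_\tau\ge\frac\kappa2\alpha(\tau)^2-Ca\gamma_\tau .
\end{equation}
If \eqref{claim} holds up to time $t$, summing \eqref{phase} gives $\varphi_{t+1}\ge T_{t+1}-Ca^2\ge T_{t+1}-1$. This proves \eqref{claim}, and so $f(\bar w(t))\ge\ell_t^2\to\infty$.

Finally, let $\alpha(t)=at^{-p}$ with $0<p<1/3$, and put $p'=p/(1-2p)<1$. Then $T_t$ has order $t^{1-2p}$. By \eqref{eps}, there is $\delta>0$ such that $\varepsilon(\varphi)\ge\delta\varphi^{-p'}$ for $\varphi\ge1$. For large $t$ we therefore have
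\[
\|\nabla f(\bar w(t))\|\ge2\ell_t\varepsilon(\varphi_t)\ge2\delta\varphi_t^{-p'}\exp\big(\delta(\varphi_t^{1-p'}-1)\big),
\]
which tends to infinity.
\end{proof}

\begin{rem}\label{rem-single}
Fix the costs just constructed for $\alpha(t)=a_2t^{-1/4}$. They satisfy $\varepsilon\to0$ and $\ell\varepsilon\to\infty$ as $\varphi\to\infty$. Given any constant stepsize $\alpha\le a_2$, start all agents at $(s_0,0)$, with $s_0$ so large that $|\varepsilon|\le\kappa\alpha/8$ on $[\varphi(s_0)-1,\infty)$. The induction based on \eqref{phase} gives $\varphi_t\ge\varphi(s_0)+\kappa\alpha^2(t-1)/2-1$. Thus, for this one family of costs, both $f(\bar w(t))$ and $\|\nabla f(\bar w(t))\|$ can tend to infinity at every small constant stepsize.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm-main}]
If (b) holds, then Theorem \ref{thm-pos} and the coercivity of $f$ give (a). If (b) fails, Theorem \ref{thm-neg}(ii) provides costs for which $\bar w(t)$ is unbounded. Since $\bar w(t)$ is a convex combination of the $z_i(t)$, statement (a) fails.
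\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-univ}]
In \eqref{family}, take $\ell\equiv1$ and $m'=2m$. Fix $S>2\sup\|X\|$, put $\theta=mS/\kappa$, and let $b$ have the components
\[
b_{r,\pm}(s)=\Big(\frac{1\pm X_r(s)/S}{2m}\Big)^{1/2}e^{\pm\ii\theta s_r},\qquad1\le r\le m .
\]
Then $\|b\|\equiv1$ and
\[
A_r=\theta\big(|b_{r,+}|^2-|b_{r,-}|^2\big)=X_r/\kappa .
\]
The derivatives of $b$ and $\chi$ up to order three are bounded, so \eqref{symbol} holds with $M=M(W,X)$. For a constant stepsize $\alpha\le a_1$ and $t\ge t_0$, Proposition \ref{prop-drift} gives
\[
\|\bar v\|+\|e\|\le C\alpha,\qquad\|\bar s^+-\bar s-\alpha^2X(\bar s)\|\le C(\alpha^3+\alpha\gamma_t).
\]
Since $\gamma_t\to0$, the first assertion follows.

If all agents start at $(s_0,0)$, these estimates hold from $t=1$. Then $\bar s$ is the Euler scheme for $\dot\xi=X(\xi)$ with step $\alpha^2$, perturbed by errors whose sum over $t\le T/\alpha^2$ is at most $C(T\alpha+\alpha^2)$. The discrete Gronwall inequality gives the second assertion.
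\end{proof}

\appendix
\section{An intuition behind the divergence}

This appendix is informal and is not used in the proofs. For $\ell\equiv1$, $b=e^{\ii s}$ and small $v$, the costs \eqref{family} agree, up to constants and higher-order terms, with
\[
f_j(s,v)=\tfrac12|v-c_je^{\ii s}|^2 .
\]
On a directed ring, let the $c_j$ be consecutive roots of unity. Each agent pulls $v$ toward its own target on the unit circle, and the shared variable $s$ rotates all the targets at once. The total cost does not depend on $s$.

An agent receives a value of $v$ that has just been pulled toward the targets of its predecessors. It lowers its own cost by changing $s$ so that its target turns toward that value. All agents have their predecessors on the same side, so they all turn $s$ the same way. The displacement of $v$ has order $\alpha$, and hence $s$ moves by order $\alpha^2$ per step. On a reversible network these torques cancel.

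Now enlarge the circle to radius $\ell(s)$. The speed becomes $\alpha^2\ell$, and the total cost has size $\ell^2$. The gradient step opposes the motion with speed of order $\alpha\ell\ell'$. The rotation prevails as long as $\ell'$ is a small multiple of $\alpha$, and then $\log\ell$ increases by order $\alpha^3$ in each step. This is the source of the cubes in \eqref{crit}.

\end{document}
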